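# The price of guaranteed bias reduction for experiments in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interference can travel far through a network, experimenters often aim to reduce bias rather than remove it. Eckles, Karrer and Ugander showed that neighborhood-based analysis never increases bias if responses are monotone, and that graph cluster randomization never does if they are also linear. We bound the cost of the first kind of guarantee over all designs and all estimators, for outcomes in $[0,1]$. Call an experiment *safe at range $r$* if, for every monotone process with interference confined to distance $r$, it is no more biased than a difference in means under independent fair coin flips. Consider a $k$-regular network, with $k$ large and $r$ greater than the diameter. The least worst-case variance, under neighborhood interference, at which a safe experiment removes a fixed fraction $\theta$ of the bias in a linear-in-means model is $\min\{1,e^{kI(\theta/2)}/N\}$, up to factors polynomial in $k$. Here $N$ is the number of units and $I$ is the rate function of a fair sign. For experiments that never overestimate in expectation, the exponent is $I(\theta)$, which the existing neighborhood analysis attains. Doubling that analysis's correction attains $I(\theta/2)$. The lower bound extends to shorter ranges. On ring lattices, for $r$ from 2 up to an exponential in $k$, safely removing a fixed fraction of the bias costs as much, up to constants, as exact unbiasedness at range $r$.

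## 1. Introduction

People respond to the behavior of their peers, so an intervention given to one person may reach others many steps away. An experimenter who can observe the network only once must then learn about two situations, everyone treated and no one treated, from a third. If $f_i(z)$ is the outcome of unit $i$ under the assignment $z\in\{0,1\}^N$, the target is the average treatment effect (ATE)

$$\tau(f)=\frac1N\sum_i\big(f_i(\mathbf 1)-f_i(\mathbf 0)\big).$$

Eckles, Karrer and Ugander (2014), henceforth EKU, proposed judging a method by whether it has less bias than the ordinary A/B test, even when interference is global. They proved two guarantees of this kind. Their Theorem 2.2, on analysis, needs only monotone responses. Their Theorem 2.1, on design, also needs linearity. Yet design gave the larger gains in their simulations, and analysis was costly in variance.

This paper asks whether some other design, or some other estimator, can combine the generality of the first guarantee with the precision of clustering. We allow any randomization and any estimator, linear or not.

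After reviewing related work, we set out the model and prove general bounds in Section 2. Section 3 evaluates them on regular networks. The main lower bound is proved in the Appendix.

We find two ways to reduce bias safely. One is to design for the entire range of interference, which removes the bias altogether. The other is to assign independently and use the units whose neighborhoods happen to be lopsided. On ring lattices, and on all regular networks when the range exceeds the diameter, no experiment improves on the better of these by more than a factor polynomial in the degree, provided the degree is large. EKU's analysis can itself be improved by doubling its correction. This divides the exponent of its variance by at least four, and the resulting exponent is optimal.

### 1.1 Related work

Most work on design assumes that outcomes depend only on neighbors' treatments. Under that assumption, Ugander et al. (2013) showed that clustering can reduce variance from exponential to polynomial in the degree. Kandiros et al. (2024) obtain variance $O(k^2/N)$ on every graph of maximum degree $k$. Kandiros, Harshaw and Sävje (2026) prove minimax lower bounds over all designs and estimators; see also Karwa and Airoldi (2026). At the other extreme, Basse and Airoldi (2018) give impossibility results under arbitrary interference.

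Our requirement lies between these. We demand precision only under neighborhood interference, and elsewhere only that bias not increase. It raises the minimax error from polynomial to exponential in $k$ (Corollary 3.2), so our bounds do not follow from minimax bounds for the neighborhood model.

Closest in spirit, apart from EKU, is Leung (2024). He shows by example that correlated assignment can reverse the sign of an exposure contrast, and that independent assignment prevents this for count exposures. Pouget-Abadie et al. (2018) use a monotonicity condition to compare two clusterings empirically. Choi (2017) bases inference on monotonicity, and Thiyageswaran, McCormick and Brennan (2024) choose exposure thresholds from data. We know of no earlier variance lower bound for EKU's guarantee.

Two ingredients of our proof are borrowed. Bounding first-order coefficients by the chance that a coordinate is read follows O'Donnell and Servedio (2007) and Schramm and Steif (2010). Integrating by parts against a squared-cosine prior is familiar from the van Trees inequality (Gill and Levit, 1995).

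## 2. Model of safe experiments in networks

We follow EKU's four phases: initialization, treatment assignment, outcome generation and estimation.

### 2.1 Initialization

The network is a fixed, known graph on $N$ vertices. For an integer $r\ge1$, define:

- $K_r$, the least number of parts in a partition of the vertices into connected subgraphs of diameter at most $r-1$;
- $D_r$, the largest size of a ball of radius $2r$.

If the graph is connected and $r$ exceeds its diameter, then $K_r=1$ and $D_r=N$.

### 2.2 Design: Treatment assignment

A design draws a random element $\omega$ and assigns $Z=Z(\omega)\in\{0,1\}^N$. We write $\Pr$ and $\mathrm E$ for the design under study, and $\Pr^{\rm ind}$ and $\mathrm E^{\rm ind}$ for independent assignment with probability $1/2$.

"Increasing" and "decreasing" are meant weakly, in the coordinatewise order. We use Harris's (1960) inequality: under a product measure, two increasing functions have nonnegative covariance.

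### 2.3 Outcome generation

A *process* is a vector $f$ of functions $f_i:\{0,1\}^N\to[0,1]$, and we observe $Y=f(Z)$. Let $\mathcal M_r$ contain the processes in which each $f_i$ is increasing and depends only on vertices within distance $r$ of $i$. Thus $\mathcal M_1$ is monotone neighborhood treatment response. An event is *local at $i$* if it depends only on the assignments of $i$ and its neighbors.

EKU's probit dynamics, run for $r+1$ steps with nonnegative direct and peer effects, give a member of $\mathcal M_r$ for each value of the noise. The guarantee defined next extends to such random processes by averaging.

### 2.4 Analysis and estimation

The ordinary A/B test has estimand and bias

$$\tau^{\rm ind}(f)=\frac1N\sum_i\Big(\mathrm E^{\rm ind}[f_i\mid Z_i=1]-\mathrm E^{\rm ind}[f_i\mid Z_i=0]\Big),\qquad b(f)=\tau(f)-\tau^{\rm ind}(f).$$

For monotone $f$, each vertex contributes between $0$ and $1/N$ to both $\tau$ and $b$.

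An *experiment* is a design together with any function $\hat\tau(\omega,y)$. Write $\hat\tau[f]=\hat\tau(\omega,f(Z))$. The experiment is **$r$-safe with slack $\varepsilon\ge 0$** if

$$\big|\mathrm E\hat\tau[f]-\tau(f)\big|\le b(f)+\varepsilon\qquad\text{for all }f\in\mathcal M_r .$$

It is **$r$-safe** if this holds with $\varepsilon=0$. It is **conservative** if, in addition, $\mathrm E\hat\tau[f]\le\tau(f)$ on $\mathcal M_r$. We measure precision only under neighborhood interference, by

$$v=\sup_{f\in\mathcal M_1}\operatorname{Var}\hat\tau[f].$$

#### 2.4.1 Limits on bias reduction through design

First keep the usual analysis, in its Horvitz–Thompson form

$$\hat\tau_0=\frac2N\sum_i(2Z_i-1)Y_i .$$

If every vertex is treated with probability $1/2$, its mean is EKU's difference-in-means estimand. With this estimator, independent assignment is safe at every range. So is one coin flip for the whole network, and so is any mixture of the two. There is little else.

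**Theorem 2.1.** *Suppose a design treats each vertex with probability $1/2$ and, with $\hat\tau_0$, is $r$-safe with slack $\varepsilon$. Let $P$ be a set of $n$ vertices that are pairwise within distance $r$, and let $m=\frac1n\sum_{i\in P}(2Z_i-1)$. Then the assignment on $P$ can be coupled*

1. *with independent assignment, so that the expected number of disagreements is at most $(n\mathrm Em^2-1)/2+N\varepsilon$;*
2. *with the mixture that uses one coin for all of $P$ with probability $\mathrm E|m|$, and independent assignment otherwise, so that the expected number of disagreements is at most $\frac32\sqrt n+3N\varepsilon$.*

*Proof.* Let $h$ be an increasing $[0,1]$-valued function of the assignment on $P$. Set $f_i=z_i+(1-z_i)h$ on $P$ and $f_i=0$ elsewhere. Then $f\in\mathcal M_r$ and $\mathrm E\hat\tau_0[f]=\frac nN\big(1-\mathrm E[(1-m)h]\big)$. With $\varepsilon'=N\varepsilon/n$, safety gives

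$$\mathrm E[(1-m)h]\le\mathrm E^{\rm ind}[(1-m)h]+\varepsilon'.\tag{1}$$

For decreasing $h$, the choice $f_i=z_i(1-h)$ gives

$$\mathrm E[(1+m)h]\le\mathrm E^{\rm ind}[(1+m)h]+\varepsilon'.\tag{2}$$

Since $\mathrm Em=0$, both extend to real-valued $h$, with $\varepsilon'$ multiplied by $\max h-\min h$.

Let $\varphi$ change by at most $1/n$ when one assignment in $P$ changes, and let $\mathrm E^{\rm ind}\varphi=0$. By Kantorovich–Rubinstein duality, the least expected fraction of disagreements between two laws is the largest difference in their means of such a $\varphi$.

The function $\varphi+m/2$ is increasing and $\varphi-m/2$ is decreasing. The lengths of their ranges sum to 2. Applying (1) and (2) to them and adding gives

$$2\mathrm E\varphi-\mathrm Em^2\le-1/n+2\varepsilon',$$

which is the first claim.

For the second, put $\eta=1/(2\sqrt n)+\varepsilon'$. Under independence, each of $\varphi\pm m/2$ and $\pm m$ is centered and changes by at most $2/n$ per coordinate. By the Efron–Stein inequality each has variance at most $1/n$, so its positive part has mean at most $1/(2\sqrt n)$.

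By Harris's inequality, the right sides of (1) and (2) are at most $\mathrm E^{\rm ind}h+\varepsilon'$. The four positive parts lie in $[0,1]$, because $\varphi\le1/2$. Applying (1) and (2) to them, and splitting on the sign of $m$, gives

$$\mathrm E[(1-|m|)\varphi_+]\le2\eta,\qquad \mathrm E[(1-|m|)|m|]\le2\eta .$$

If $e$ is a constant assignment nearest to $Z$ on $P$, then $\varphi\le\varphi(e)+(1-|m|)/2$. Writing $\varphi=(1-|m|)\varphi+|m|\varphi$ and using $\mathrm Em=0$,

$$\mathrm E\varphi\le 3\eta+\mathrm E|m|\cdot\frac{\varphi(\mathbf 1)+\varphi(\mathbf 0)}2 .$$

The last term is the mean of $\varphi$ under the mixture. ∎

#### 2.4.2 Limits on bias reduction through design and analysis

A better estimator might seem able to rescue a clustered design. Our main result limits this. Whatever its design, a safe and precise experiment can gain little from outcomes at exposures that would be rare *under independent assignment*.

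**Theorem 2.2.** *Let $f,g\in\mathcal M_1$ and $p\le1/4$. Suppose that for each $i$ there are an increasing event $H_i$ and a decreasing event $L_i$, both local at $i$, such that*

$$\Pr\nolimits^{\rm ind}(H_i)+\Pr\nolimits^{\rm ind}(L_i)\le p\qquad\text{and}\qquad f_i=g_i\ \text{ outside }H_i\cup L_i .$$

*Then every experiment that is $r$-safe with slack $\varepsilon$ satisfies*

$$\mathrm E\hat\tau[f]\le\tau(g)+b(g)+130\Big(\sqrt{v\,(K_r+Np)}+K_r\varepsilon\Big).$$

*For a conservative experiment, the term $b(g)$ can be dropped.*

*Proof.* See Appendices A.1–A.3. ∎

A rare exposure might start a cascade that reaches treated and control vertices alike, making the data look as though treatment did nothing. A safe and precise experiment therefore cannot produce such exposures much more often than independent assignment does. With so few of them, it cannot tell $f$ from $g$. On $g$, safety lets it overshoot the truth by at most $b(g)$.

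#### 2.4.3 Estimators

Two constructions correspond to the two terms $Np$ and $K_r$. For the first, assign independently. Choose increasing events $H_i\subseteq\{z_i=1\}$ and decreasing events $L_i\subseteq\{z_i=0\}$, local at $i$, each of probability at least $q>0$. Define

$$\hat\tau_1=\frac1N\sum_iY_i\left(\frac{\mathbf 1_{H_i}}{\Pr(H_i)}-\frac{\mathbf 1_{L_i}}{\Pr(L_i)}\right),\qquad \hat\tau_\kappa=\hat\tau_0+\kappa(\hat\tau_1-\hat\tau_0).$$

With thresholds on the fraction of treated neighbors, $\hat\tau_1$ is the Horvitz–Thompson estimator of EKU's fractional neighborhood estimand.

**Proposition 2.3.** *For $0\le\kappa\le2$, $\hat\tau_\kappa$ is safe at every range, and it is conservative for $\kappa\le1$. If degrees are at most $k$, then $v\le18(k^2+1)/(Nq)$.*

*Proof.* Harris's inequality, conditional on $Z_i=1$, gives $\mathrm E[f_i\mid Z_i=1]\le\mathrm E[f_i\mid H_i]\le f_i(\mathbf 1)$. The reverse inequalities hold for $L_i$ and control. Hence $\tau^{\rm ind}\le\mathrm E\hat\tau_1\le\tau$, as in EKU's Theorem 2.2. It follows that $\mathrm E\hat\tau_\kappa-\tau$ lies in $[-b,(\kappa-1)b]$.

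Since $q\le1/2$, the $i$th summand of $N\hat\tau_\kappa$ has $L^2$ norm at most $2+2\sqrt{2/q}\le3\sqrt{2/q}$. For $f\in\mathcal M_1$ it is independent of all but at most $k^2+1$ summands. ∎

The second construction is a simplified conflict graph design (Kandiros et al., 2024). Appendix A.4 gives a proof for completeness.

**Proposition 2.4.** *Some experiment is unbiased on $\mathcal M_r$ and has $v\le17D_r/N$.*

The first construction reaches the bias limit of Theorem 2.2 for any process in $\mathcal M_1$, on any graph. Fix $f\in\mathcal M_1$ and $0<p\le1/4$. Let $u_i$ be the largest number with $\Pr^{\rm ind}(f_i\ge u_i)\ge p/2$, and $l_i$ the smallest with $\Pr^{\rm ind}(f_i\le l_i)\ge p/2$. Put

$$R=\frac1N\sum_i(u_i-l_i),\qquad B=\max\{0,\ \tau(f)+\tau^{\rm ind}(f)-2R\}.$$

**Corollary 2.5.** *Every $r$-safe experiment has absolute bias at $f$ of at least $B-2p-130\sqrt{v(K_r+Np)}$. If degrees are at most $k$, some experiment, chosen for $f$ but safe at every range, has absolute bias at most $B$ at $f$ and $v\le72(k^2+1)/(Np)$.*

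*Proof.* Let $g_i$ be $f_i$ truncated to $[l_i,u_i]$. Then $\tau(g)\le R$ and $\tau^{\rm ind}(g)\ge\tau^{\rm ind}(f)-2p$. Theorem 2.2, with the events $\{f_i>u_i\}$ and $\{f_i<l_i\}$, gives the first claim.

For the second, use Proposition 2.3 with $\{z_i=1,f_i\ge u_i\}$ and $\{z_i=0,f_i\le l_i\}$. By Harris's inequality, these have probability at least $p/4$. As $\kappa$ runs from 0 to 2, $\mathrm E\hat\tau_\kappa[f]$ runs from $\tau^{\rm ind}(f)$ to at least $2R-\tau^{\rm ind}(f)$. Choose the $\kappa$ that brings it closest to $\tau(f)$. ∎

## 3. Consequences for common designs and networks

### 3.1 Design

Suppose graph cluster randomization has three clusters of equal size $s\ge2$, whose vertices are pairwise within distance $r$. On their union, $n\mathrm Em^2=s$. Each cluster contains $\lfloor s/2\rfloor$ disjoint pairs, each of which disagrees with probability $1/2$ under independence. Any coupling with independent assignment therefore has at least $3(s-1)/4$ expected disagreements. By Theorem 2.1, the design is not $r$-safe with $\hat\tau_0$.

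The failure can be large. Suppose $r$ is at least the diameter and all clusters have the same even size $s$. The same count, applied to the whole network, shows that the slack is at least $\frac14-\frac{s-1}{2N}$. Thus linearity cannot simply be dropped from EKU's design theorem, even approximately.

### 3.2 Design and analysis

Let the graph be $k$-regular, and let $x_i$ be the fraction of $i$'s neighbors that are treated. As a benchmark we take two steps of the linear-in-means model,

$$f^{\rm lin}_i=(z_i+x_i)/2,\qquad \tau(f^{\rm lin})=1,\qquad b(f^{\rm lin})=1/2 .$$

Let $v^*(r,\theta)$ be the infimum of $v$ over $r$-safe experiments whose absolute bias at $f^{\rm lin}$ is at most $(1-\theta)/2$. These remove at least a fraction $\theta$ of the bias. Define

$$I(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)} .$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let the graph be $k$-regular, let $r\ge1$ and $0<\theta\le1$, and put $\theta^*=\theta/2$. For every $a\in(0,\theta^*)$ with $e^{kI(a)}\ge8$,*

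$$c\,(\theta^*-a)^2\min\left\{\frac1{K_r},\frac{e^{kI(a)}}N\right\}\le v^*(r,\theta)\le C\min\left\{\frac{D_r}N,\frac{k^4e^{kI(\theta^*)}}N\right\}.$$

*If only conservative experiments are admitted, the same holds with $\theta^*=\theta$.*

*Proof.* We use the standard binomial bounds

$$\Pr\nolimits^{\rm ind}(2x_i-1\ge a)\le e^{-kI(a)},\qquad \Pr\nolimits^{\rm ind}(2x_i-1=a')\ge\frac{e^{-kI(a')}}{k+1},$$

the second for any attainable value $a'$.

*Lower bound.* Obtain $g$ from $f^{\rm lin}$ by truncating $x_i$ to $[\frac{1-a}2,\frac{1+a}2]$. Then $\tau(g)=(1+a)/2$ and $b(g)=a/2$. Theorem 2.2 applies with $p=2e^{-kI(a)}$. Since $\mathrm E\hat\tau[f^{\rm lin}]\ge(1+\theta)/2$, it gives

$$\theta/2-a\le130\sqrt{v\,(K_r+2Ne^{-kI(a)})}.$$

In the conservative case the left side becomes $(\theta-a)/2$. Rearranging proves both claims.

*Upper bound.* Proposition 2.4 gives the first term. For the second, apply Proposition 2.3 with

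$$H_i=\{z_i=1,\ 2x_i-1\ge\theta^*\},\qquad L_i=\{z_i=0,\ 2x_i-1\le-\theta^*\}.$$

Let $\bar a=\mathrm E^{\rm ind}[2x_i-1\mid H_i]\ge\theta^*$. Then $\mathrm E\hat\tau_\kappa[f^{\rm lin}]=(1+\kappa\bar a)/2$. Take $\kappa=\theta/\bar a$, which is at most 2, and at most 1 in the conservative case.

Some attainable $a'$ lies in $[\theta^*,\theta^*+2/k]$. The hypothesis forces $k\ge3$, and by convexity $I$ increases over any subinterval of $[0,1]$ of length at most $2/k$ by at most

$$I(1)-I(1-2/k)\le(1+\log k)/k.\tag{3}$$

So we may take $q=e^{-kI(\theta^*)}/(2ek(k+1))$. ∎

**Potentially global interference.** Let $r$ exceed the diameter. For fixed $\theta$ and large $k$, take $a=\theta^*-1/k$ and use (3). Then $v^*$ equals

$$\min\{1,\ e^{kI(\theta^*)}/N\}$$

up to factors polynomial in $k$. When $e^{kI(\theta^*)}\le N$, independent assignment attains this.

EKU's analysis thus has the best exponent among conservative experiments. Among all safe experiments it does not, since the series for $I$ shows that $I(\theta/2)\le I(\theta)/4$. The table gives the exponential factors for $k=100$.

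| Bias removed, $\theta$ | Conservative, $e^{kI(\theta)}$ | Safe, $e^{kI(\theta/2)}$ |
|---|---|---|
| 1/4 | 24 | 2.2 |
| 1/2 | $4.8\times10^5$ | 24 |
| 1 | $1.3\times10^{30}$ | $4.8\times10^5$ |

The last entry uses a threshold of three quarters of the neighbors, the same one that EKU simulated.

Accuracy on all of $\mathcal M_1$, rather than on the benchmark alone, costs more.

**Corollary 3.2.** *On a $k$-regular graph with $k\ge1$, every $r$-safe experiment has worst-case mean squared error over $\mathcal M_1$ at least $c\min\{1/K_r,\,2^k/N\}$, for an absolute $c>0$.*

*Proof.* Let $f_i$ indicate that $i$ and all its neighbors are treated. Apply Theorem 2.2 with $g=0$ and $p=2^{-k-1}$. Since $\tau(f)=1$, either the bias at $f$ is at least $1/2$ in absolute value, or $130\sqrt{v(K_r+N2^{-k-1})}\ge1/2$. ∎

When $r$ exceeds the diameter, safety therefore restores the exponential dependence on degree that graph cluster randomization was introduced to remove.

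### 3.3 Results with ring lattices

Consider the $k$-regular power of a cycle, which is EKU's small-world network without rewiring. An arc of $(r-1)k/2+1$ vertices has diameter at most $r-1$. For $r\ge2$ this gives $K_r\le1+4N/(rk)$, while $D_r\le\min\{N,2rk+1\}$. Both $1/K_r$ and $D_r/N$ are thus of order $\min\{1,rk/N\}$. For fixed $\theta$ and large $k$, the bounds in Theorem 3.1 match up to polynomial factors at every range.

At moderate ranges they match up to constants. Taking $a=\theta/4$ gives, for $r\ge2$ and $\max\{8,rk\}\le e^{kI(\theta/4)}$,

$$c'\theta^2\min\{1,rk/N\}\le v^*(r,\theta)\le C'\min\{1,rk/N\},$$

with absolute constants $c'$ and $C'$. The upper bound comes from an experiment that is unbiased on all of $\mathcal M_r$. Here, settling for a fixed fraction of the bias in one linear model saves only a constant factor.

## 4. Discussion

The difference between the assumptions of EKU's two theorems reflects a real limit. Monotonicity alone supports bias reduction through analysis, and it permits twice the correction that their estimator makes. Theorem 2.2 shows that a design can do substantially better only by paying variance of order $1/K_r$, as if it randomized whole regions of diameter $r$.

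These are worst-case statements. They do not conflict with EKU's simulations, nor do they show that clustering performs badly for any particular behavior. They show that the case for small clusters must rest on more than monotonicity. In particular, it must exclude cascades like those of Appendix A.1, which start from one lopsided neighborhood.

Several gaps remain. We have not determined the polynomial factors in $k$. On rapidly growing graphs, $1/K_r$ and $D_r/N$ can be far apart at intermediate ranges. Theorem 2.2 is informative only for slack small relative to $1/K_r$. Finally, the variance bound for $\hat\tau_\kappa$ is proved only under neighborhood interference, although its bias guarantee holds at every range.

## A. Appendix

In Appendices A.1 and A.3, the experiment is $r$-safe with slack $\varepsilon$, and we may assume $v<\infty$. Fix a partition into $K=K_r$ parts as in Section 2.1, and let $w_P=|P|/N$ for each part $P$.

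### A.1 Cascades constrain the design

**Lemma A.1.** *There are numbers $\eta_P\ge0$, with $\sum_Pw_P\eta_P\le2\sqrt{Kv}+8K\varepsilon$, such that*

$$\Pr(H)+\Pr(L)\le\Pr\nolimits^{\rm ind}(H)+\Pr\nolimits^{\rm ind}(L)+\eta_P$$

*for every increasing event $H$ and decreasing event $L$ that depend only on $P$ and its neighbors.*

*Proof.* For $\xi\in\{\pm1\}^K$, define a process $e^\xi$ without interference. On parts with $\xi_P=1$ let $e^\xi_i=z_i$, and on the other parts let $e^\xi_i=1$. Then $b(e^\xi)=0$ and $\tau(e^\xi)=\sum_{P:\xi_P=1}w_P$. For uniform $\xi$, put

$$\Delta_P(\omega)=2\,\mathrm E_\xi\big[\xi_P\,\hat\tau[e^\xi]\big].$$

Safety gives $|\mathrm E\Delta_P-w_P|\le2\varepsilon$. The $\xi_P$ are orthonormal. Applying Bessel's inequality to $\xi\mapsto\hat\tau[e^\xi]-\mathrm E\hat\tau[e^\xi]$ and averaging over $\omega$ gives $\sum_P\operatorname{Var}\Delta_P\le4v$. Hence

$$\sum_P\operatorname{sd}(\Delta_P)\le2\sqrt{Kv}.\tag{4}$$

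Fix $P$ and $H$. We may assume $\mathbf 0\notin H$, since otherwise $H$ has probability one under every design. Take $\xi$ with $\xi_P=1$, and let $\xi'$ be $\xi$ with that sign reversed. Define $f$ by replacing $e_i^\xi$ with $\max(z_i,\mathbf 1_H)$ for $i\in P$.

Every vertex on which $H$ depends is within distance $r$ of every vertex of $P$, so $f\in\mathcal M_r$. Moreover,

$$\tau(f)=\tau(e^\xi),\qquad b(f)=\frac1N\sum_{i\in P}\Pr\nolimits^{\rm ind}(H\mid Z_i=0)\le w_P\Pr\nolimits^{\rm ind}(H).$$

The outcomes of $f$ equal those of $e^{\xi'}$ on $H$, and those of $e^\xi$ off $H$. For any estimator, therefore,

$$\hat\tau[e^\xi]-\hat\tau[f]=\mathbf 1_H\big(\hat\tau[e^\xi]-\hat\tau[e^{\xi'}]\big).$$

Take expectations, use safety at $e^\xi$ and at $f$, and average over the remaining signs. This gives

$$\mathrm E[\mathbf 1_H\Delta_P]\le w_P\Pr\nolimits^{\rm ind}(H)+2\varepsilon.$$

Since $\operatorname{sd}(\mathbf 1_H)\le1/2$, the left side is at least $w_P\Pr(H)-2\varepsilon-\operatorname{sd}(\Delta_P)/2$. Thus

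$$w_P\big(\Pr(H)-\Pr\nolimits^{\rm ind}(H)\big)\le\operatorname{sd}(\Delta_P)/2+4\varepsilon .$$

The right side does not depend on $H$. By (4), it sums over parts to at most $\sqrt{Kv}+4K\varepsilon$.

For decreasing events, repeat the argument with the constant 0 in place of 1 in $e^\xi$, and with $f_i=z_i(1-\mathbf 1_L)$ on $P$. Let $w_P\eta_P$ be the sum of the two bounds. ∎

We will use only events $H=\bigcup_{j\in S}H_j$ with $S\subseteq P$ and $H_j$ local at $j$, and their decreasing counterparts. The resulting processes arise from $r+1$ monotone steps of EKU's general dynamic model. In step one, each vertex displays $z_i/2$. In step two, each $j\in S$ moves to state 1 if $H_j$ holds. State 1 then spreads along the edges of $P$, and in the last step the treated vertices of $P$ also move to 1.

### A.2 Estimators that read few coordinates

Lemma A.1 will limit the number of rare exposures in a part only with constant probability, so we cannot condition on all the limits holding together. The next lemma avoids this by perturbing vertices and parts separately.

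**Lemma A.2.** *Let a finite set be partitioned into at most $K$ parts. Let $Q(\omega)$ be a random subset with $\Pr(i\in Q)\le1/2$ for every $i$, and $\Pr(|Q\cap P|\le\Lambda_P)\ge1/2$ for every part $P$. Suppose that $X(\omega,s)$ has variance at most $v$ for each binary vector $s$, and depends on $s$ only through the coordinates in $Q(\omega)$. Then*

$$|\mathrm EX(\cdot,\mathbf 1)-\mathrm EX(\cdot,\mathbf 0)|\le16\sqrt{v\textstyle\sum_P\Lambda_P}+13\sqrt{vK}.$$

*Proof.* Let $t(x)=\sin^2x$ on $[0,\pi/2]$, extended by 0 on the left and 1 on the right. It is continuously differentiable, with $t'=2\sqrt{t(1-t)}$. Let the $\zeta_P$ be independent with density $\rho(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

For real $u$, put $t_P=t(u+\zeta_P)$. Given $\zeta$, draw independent $s_i\sim\text{Bernoulli}(t_P)$ for $i\in P$. Write $\langle\cdot\rangle$ for the average over $(\zeta,s)$, and let $\psi(u)=\mathrm E\langle X\rangle$. Then

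$$\psi(-1)=\mathrm EX(\cdot,\mathbf 0),\qquad\psi(1+\pi/2)=\mathrm EX(\cdot,\mathbf 1).$$

We bound $\psi'(u)$. For $i\in P$, define

$$\chi_i=\frac{2(s_i-t_P)}{\sqrt{t_P(1-t_P)}},\qquad J_P=-\frac{\rho'(\zeta_P)}{\rho(\zeta_P)},$$

with $\chi_i=0$ if $t_P\in\{0,1\}$. Put $c_i(\omega)=\langle X\chi_i\rangle$ and $\Gamma_P=\sum_{i\in P}c_i$.

For fixed $\omega$, the mean of $X$ given $\zeta$ is a polynomial in the $t_P$. Its derivative in $\zeta_P$ is the conditional mean of $X\sum_{i\in P}\chi_i$. Summing over parts gives the first identity below. Integrating by parts, with $\rho(\pm1)=0$, gives the second:

$$\psi'(u)=\sum_P\mathrm E\Gamma_P,\qquad\Gamma_P=\langle XJ_P\rangle .$$

The $\chi_i$ are orthogonal, with $\langle\chi_i^2\rangle\le4$. The $J_P$ are orthogonal, with $\langle J_P^2\rangle=\pi^2$. Apply Bessel's inequality for each family to $X(\omega,s)-\mathrm EX(\cdot,s)$, and average over $\omega$:

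$$\sum_i\operatorname{Var}c_i\le4v,\qquad\sum_P\operatorname{Var}\Gamma_P\le\pi^2v .$$

If $i\notin Q(\omega)$, then $X$ does not depend on $s_i$, so $c_i(\omega)=0$. By Cauchy–Schwarz, $(\mathrm Ec_i)^2\le\frac12\mathrm Ec_i^2$. Hence $\sum_i\mathrm Ec_i^2\le8v$.

Let $T_P=\{|Q\cap P|\le\Lambda_P\}$. On this event at most $\Lambda_P$ terms of $\Gamma_P$ are nonzero. Since $\Pr(T_P)\ge1/2$,

$$\mathrm E[\Gamma_P\mid T_P]^2\le2\Lambda_P\sum_{i\in P}\mathrm Ec_i^2,\qquad \big|\mathrm E\Gamma_P-\mathrm E[\Gamma_P\mid T_P]\big|=\frac{|\operatorname{Cov}(\Gamma_P,\mathbf 1_{T_P})|}{\Pr(T_P)}\le\operatorname{sd}(\Gamma_P).$$

Summing over parts and using Cauchy–Schwarz again,

$$|\psi'(u)|\le4\sqrt{v\textstyle\sum_P\Lambda_P}+\pi\sqrt{vK}.$$

The interval of integration has length $2+\pi/2<4$. ∎

### A.3 Proof of Theorem 2.2

Call a part *good* if $\eta_P\le1/8$. By Lemma A.1, the other parts have total weight

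$$w_{\rm bad}\le16\sqrt{Kv}+64K\varepsilon .$$

Let $Q(\omega)$ be the set of vertices $i$ in good parts with $Z\in H_i\cup L_i$. For a subset $S$ of a good part $P$, apply Lemma A.1 to $\bigcup_{i\in S}H_i$ and $\bigcup_{i\in S}L_i$:

$$\Pr(Q\cap S\ne\emptyset)\le|S|p+1/8.\tag{5}$$

Singletons give $\Pr(i\in Q)\le3/8$.

Next put $\Lambda_P=1+16|P|p$, and include each vertex of $P$ in $S$ independently with probability $1/\Lambda_P$. The right side of (5) has mean at most $3/16$. Whenever $|Q\cap P|>\Lambda_P$, the set $S$ meets $Q$ with probability at least $1-1/e$. Hence

$$\Pr(|Q\cap P|>\Lambda_P)\le\frac{3/16}{1-1/e}<\frac12 .$$

For a binary vector $s$ indexed by the vertices of good parts, let $h^s_i=f_i$ if $s_i=1$ and $h_i^s=g_i$ if $s_i=0$. On the other parts let $h_i^s=f_i$. Each $h^s$ lies in $\mathcal M_1$, so $X(\omega,s)=\hat\tau[h^s]$ has variance at most $v$. Changing $s_i$ for $i\notin Q(\omega)$ does not change the data.

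Lemma A.2 therefore applies, with $\sum_P\Lambda_P\le16(K+Np)$. Since $h^{\mathbf 1}=f$,

$$\mathrm E\hat\tau[f]\le\mathrm E\hat\tau[h^{\mathbf 0}]+77\sqrt{v(K+Np)} .$$

The process $h^{\mathbf 0}$ agrees with $g$ on the good parts. By safety,

$$\mathrm E\hat\tau[h^{\mathbf 0}]\le\tau(h^{\mathbf 0})+b(h^{\mathbf 0})+\varepsilon\le\tau(g)+b(g)+2w_{\rm bad}+\varepsilon .$$

For a conservative experiment, use $\mathrm E\hat\tau[h^{\mathbf 0}]\le\tau(g)+w_{\rm bad}$ instead. Substituting the bound on $w_{\rm bad}$ completes the proof. ∎

### A.4 Proof of Proposition 2.4

Write $D=D_r$ and $\nu=1/(2D)$, and let $B_i$ be the ball of radius $2r$ about $i$. Independently mark each vertex with probability $\nu$, and give it a fair sign $\xi_i$. Let $A_i$ be the event that $i$ is the only marked vertex in $B_i$. Then $\Pr(A_i)=\nu(1-\nu)^{|B_i|-1}\ge1/(4D)$.

On $A_i$, assign the ball of radius $r$ about $i$ to treatment if $\xi_i=1$, and to control otherwise. These balls are disjoint. Assign all remaining vertices to control, and set

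$$\hat\tau=\frac1N\sum_iW_i,\qquad W_i=\frac{2\xi_i\mathbf 1_{A_i}Y_i}{\Pr(A_i)} .$$

For $f\in\mathcal M_r$, we have $\mathrm EW_i=\tau_i:=f_i(\mathbf 1)-f_i(\mathbf 0)\in[0,1]$ and $\mathrm EW_i^2\le16D$.

If $j\in B_i\setminus\{i\}$, then $A_i$ and $A_j$ are disjoint, so $\operatorname{Cov}(W_i,W_j)=-\tau_i\tau_j\le0$. If $j\notin B_i$, put $n_{ij}=|B_i\cap B_j|$. Since $\nu n_{ij}\le1/2$,

$$\operatorname{Cov}(W_i,W_j)=\tau_i\tau_j\big((1-\nu)^{-n_{ij}}-1\big)\le2\nu n_{ij}=n_{ij}/D .$$

Finally $\sum_jn_{ij}\le D^2$, so $\operatorname{Var}\hat\tau\le17D/N$. ∎
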